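# The Price of a Short History Stack: Tight Error Bounds for Deterministic Matrix-Free Disturbance Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning (CL) estimates a time-varying disturbance through a singular gain by replaying a history stack. We determine how much accuracy a stack of given depth can buy, in discrete time and with error measured relative to the noise and the disturbance increments. Consider normalized gain sequences whose optimal $H_\infty$ estimation level is at most $\gamma$, and let $1\le N\le\gamma$. Take any deterministic observer that keeps $N$ samples and uses their gains only through a bounded number of matrix–vector products per step. In sufficiently high dimension, its worst-case error gain is at least $\gamma^2/(160N)$, even if it can store unlimited vectors. A linear sliding-window observer attains $O(\gamma^2/N)$ in every dimension. A multirate version needs only one product with an accumulated stack matrix per step and adds $O(\gamma\log^2(2N))$ to the bound. In contrast, the CL observer of Zhang et al., under its step-size condition, has worst-case gain $\Omega(\gamma^2)$ at every depth. The conventional observer already attains that order.

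## I. Introduction

Disturbance observers reconstruct an unknown input from its effect on the measured state. This is hard when the disturbance gain is singular or nearly so, because one sample then reveals only part of the input. Concurrent learning (CL) [2] responds by storing past samples in a history stack and replaying them. Zhang, Liu, Liu, Qiu and Buss [1] applied CL to time-varying disturbances. They gave an ultimate error bound under a two-sided condition on the stack matrix, together with a rule for discarding old samples. Their work leaves open how small the error can be made with a stack of given depth.

Earlier work on stack management [3] and on CL with momentum [4], [5] gives sufficient conditions for learning constant parameters. Sequential projections without replay are analyzed in [6], and recent lower bounds for changing targets [7], [8] concern stochastic noise.

The closest result is due to Madden, Becker and Dall'Anese [9], who consider time-varying strongly convex costs with condition number $\chi$. They show that gradient descent has tracking error of order $\chi$ and that no first-order method beats $\sqrt\chi$. They attain $\sqrt\chi$ by running an accelerated method on one stored cost. In observer terms, if every gain has singular values in $[1/\gamma,1]$, a single stored sample reduces the error from order $\gamma^2$ to order $\gamma$. This requires each sample to be informative on its own, which is exactly what fails in [1].

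We show that singular gains behave very differently. Our contributions are as follows.

- **A lower bound in terms of depth.** For $N\le\gamma$ and sufficiently high dimension, deterministic matrix-free observers of depth $N$ have worst-case error gain $\Omega(\gamma^2/N)$. Reaching order $\gamma$ therefore takes order $\gamma$ samples. The observer of [1], under its step-size condition, cannot improve on order $\gamma^2$ at any depth.
- **A matching observer.** We attain $O(\gamma^2/N)$ with a first-in-first-out stack and at most $2N$ sample products per step. Up to an additive $O(\gamma\log^2(2N))$, one product with an accumulated stack matrix per step suffices, as in [1].

The lower bound uses the resisting-oracle method [10], [11]. Its new ingredient is that the adversary decides which sample was informative only after that sample has been discarded. The observer is a moving-horizon scheme with a scalar prior weight [12], computed by a primal–dual iteration [13]. The multirate version adapts the mixed proximal terms of Zhang and Jaillet [14] to a multilevel splitting [15] of the time window.

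Section II defines the problem and Section III states the main results. Section IV treats selection rules that may inspect the gain matrices, and Section V concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\Delta x_k=x_k-x_{k-1}$, and $\log$ has base 2. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

## II. Preliminaries

### A. Problem Formulation

The sampled system of [1] has the form
$$z(k+1)=z(k)+h\varphi(x(k),u(k))+hBL(x(k))d(k),\qquad B^\top B=I,$$
with known $\varphi$ and measured state. Subtracting the known terms and multiplying by $B^\top/h$ gives
$$y_k=L_kd_k+v_k,\qquad k=1,2,\dots \tag{1}$$
Here $d_k\in\mathbb R^p$, and $v_k$ accounts for measurement and discretization errors. We treat the gains $L_k\in\mathbb R^{p\times p}$ as an exogenous sequence $L$, normalized so that $\|L_k\|\le1$. Put
$$d_0=0,\qquad w_k^2=\|v_k\|^2+\|\Delta d_k\|^2 .$$
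An unknown initial disturbance is simply a large $w_1$.

For a given observer and gain sequence, the *ultimate gain* $E_\infty$ and the *energy gain* $E_2$ are the least constants such that, for all $d$, $v$ and $K$,
$$\limsup_k\|\hat d_k-d_k\|\le E_\infty\sup_kw_k,\qquad \sum_{k\le K}\|\hat d_k-d_k\|^2\le E_2^2\sum_{k\le K}w_k^2 .$$

### B. The Excitation Level

Let $\gamma(L)$ be the least $\gamma$ such that
$$\sum_{k=1}^K\|x_k\|^2\le\gamma^2\sum_{k=1}^K\big(\|L_kx_k\|^2+\|\Delta x_k\|^2\big) \tag{2}$$
for all $K$ and all sequences with $x_0=0$. This can be finite even if every $L_k$ is singular.

The two inputs $(d,v)=\pm(x,-Lx)$ both give $y=0$. Hence every deterministic estimator has $E_2\ge\gamma(L)$, whatever its memory. Theorem 3 attains $O(\gamma(L))$. So $\gamma(L)$, the $H_\infty$ level of (1), is the benchmark for unrestricted estimation.

### C. Observers with a History Stack

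An observer has *depth* $N$ if at step $k$ it can access sample $k$ and a set $\mathcal S_{k-1}$ of at most $N-1$ earlier samples. It then chooses $\mathcal S_k\subseteq\mathcal S_{k-1}\cup\{k\}$.

It is *matrix-free with $Q$ products* if it reads each $y_k$ and otherwise learns about the gains only through products $L_jq$ or $L_j^\top q$ with accessible samples $j$, at most $Q$ per step. It may choose the vectors $q$ adaptively, remember every vector it has seen, and perform arbitrary computations. A product with a weighted sum of accessible matrices $L_j^\top L_j$ can be simulated with $2N$ products.

Kalman filters and other methods that merge discarded gains into a stored matrix are outside this class.

The conventional observer has depth one:
$$\hat d_k=\hat d_{k-1}+L_k^\top(y_k-L_k\hat d_{k-1}). \tag{3}$$
In our notation, the CL observer of [1] is
$$\hat d_{k+1}=(e^{h\Lambda}-\kappa hS_k)\hat d_k+\kappa h\sum_j\Phi_{kj}L_j^\top y_j,\qquad S_k=\sum_j\Phi_{kj}L_j^\top L_j\Phi_{kj}. \tag{4}$$
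The sums run over the stacked samples $j\le k$. Here $\kappa>0$, $\Lambda\preceq0$ is diagonal, and $\Phi_{kj}=e^{h\Lambda(j-k)}$. Both observers start from zero. The upper bound on the stack in [1, Theorem 2] implies
$$\kappa hS_k\preceq I. \tag{5}$$

## III. Main Results

### A. Lower Bounds

**Theorem 1.** *Let $1\le N\le\gamma$ and $p\ge(Q+2)\gamma^2/N$. For every deterministic matrix-free observer of depth $N$ with $Q$ products, there is a gain sequence with $\gamma(L)\le\gamma$ on which*
$$\min(E_2,E_\infty)\ge\frac{\gamma^2}{160N}.$$
*If $N\le\gamma/8$, the gains can be taken to be orthogonal projections and the noise to be zero.*

*Proof.* See Appendix A.

The construction uses two kinds of gain. For orthonormal vectors $f_1,\dots,f_{2s}$, let
$$U_c=I-\sum_{i>c}f_if_i^\top,\qquad R_c=\text{the orthogonal projection onto }\Big\{\sum_{i\ge c}a_if_i:\sum_{i\ge c}a_i=0\Big\}. \tag{6}$$
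The gain $R_c$ measures differences among coordinates $c,\dots,2s$. The gain $U_c$ measures the first $c$ coordinates directly. Together they determine a constant disturbance. However, $R_c$ arrives first, and until $U_c$ arrives it cannot be told apart from a zero gain.

**Theorem 2.** *Let $\gamma\ge4$. There is a constant $2\times2$ gain with $\gamma(L)=\gamma$ on which every observer (4) satisfying (5) has*
$$\min(E_2,E_\infty)\ge\gamma^2/90,$$
*whatever its depth and selection rule. A noise-free disturbance of amplitude at most $\gamma^2/16$ with unit increments suffices.*

*Proof.* See Appendix B.

**Remark 1.** Theorem 2 adapts the familiar condition-number barrier for gradient steps, as in [9], to the time-variant weights of (4). Reference [1] measures disturbances by the residual $d_{k+1}-e^{h\Lambda}d_k$. For the disturbance in Theorem 2, this residual has norm at most 2 whenever $\|I-e^{h\Lambda}\|\le16/\gamma^2$. With a stronger leak, a residual bound also restricts the amplitude, and we do not treat that smaller class.

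### B. An Observer of Optimal Order

Divide time into cells $T_b=\{(b-1)\tau+1,\dots,b\tau\}$, and form overlapping windows $W_b=T_b\cup T_{b+1}$. On a window, use the norm $|x|^2=(2\tau)^{-1}\sum_k\|x_k\|^2$ and identify each vector with a constant sequence. Define
$$Ax=\tfrac1{\sqrt5}\big((L_kx_k)_k,(\Delta x_k)_k\big),\qquad \mathsf y=\tfrac1{\sqrt5}\big((y_k)_k,0\big).$$
Only differences inside the window are included. The range of $A$ has the same normalization, so $\|A\|\le1$.

Let $Z_0$ be the constant sequences. Choose subspaces $Z_1,\dots,Z_H$ so that $Z_0,\dots,Z_H$ are mutually orthogonal, with projections $P_\ell$. Choose an iteration count $M$ and periods $m_\ell$ dividing $M$, with $m_0=1$. Set $\eta_0=1$ and $\eta_\ell=1/(Hm_\ell)$ for $\ell\ge1$.

**Algorithm 1 (window update $\hat x\mapsto\hat x^+$).** Start with $z_0=\hat x$, with $z_\ell=0$ for $\ell\ge1$, and with all $\mu_\ell=0$. For $t=1,\dots,M$:

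1. Set $u^t=\sum_\ell(z_\ell-\eta_\ell P_\ell A^*\mu_\ell)$.
2. Define $\lambda^t$ by $\lambda^t/M+\sum_\ell\eta_\ell(\lambda^t-\mu_\ell)=Au^t-\mathsf y$.
3. For each $\ell$ with $m_\ell\mid t$, replace $\mu_\ell$ by the mean of $\lambda^{t-m_\ell+1},\dots,\lambda^t$. Then replace $z_\ell$ by $z_\ell-\eta_\ell P_\ell A^*\mu_\ell$.

Write $z_0^t$ for $z_0$ after iteration $t$, and put $\bar u=M^{-1}\sum_tu^t$. Return
$$\hat x^+=\tfrac13(\hat x+z_0^M+P_0\bar u).$$

The observer starts with $\hat x_1=0$. During $T_{b+2}$ it applies Algorithm 1 on $W_b$ to turn $\hat x_b$ into $\hat x_{b+1}$. It outputs $\hat x_{b+1}$ during $T_{b+3}$, and outputs zero for $k\le3\tau$. It needs only the latest $3\tau$ samples.

We use two designs.

- **Design (a).** Take $\tau=M=\lfloor N/3\rfloor$, $H=1$, $Z_1=Z_0^\perp$ and $m_1=1$. If $N<3$, use (3) instead.
- **Design (b).** Take the largest integer $H$ with $12H2^H\le N$, and set $M=H2^H$ and $\tau=4M$. Let $V_\ell$ be the sequences that are constant on each of $2^\ell$ equal subintervals of the window. For $\ell\ge1$, take $Z_\ell=V_\ell\cap V_{\ell-1}^\perp$ and $m_\ell=H2^\ell$. If $N<24$, use (3) instead.

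**Theorem 3.** *Let $\gamma(L)\le\gamma$ and $1\le N\le\gamma$. Put $\beta=1$ for design (a) and $\beta=\log^2(2N)$ for design (b). There is an absolute constant $\alpha>0$ such that, in every dimension,*
$$\|\hat d_k-d_k\|^2\lesssim\Big(\frac{\gamma^2}{N}+\beta^2N\Big)\sum_{j\le k}e^{-\alpha(k-j)N/\gamma^2}w_j^2. \tag{7}$$
*Consequently,*
$$\max(E_2,E_\infty)\lesssim\frac{\gamma^2}{N}+\beta\gamma .$$
*Design (a) is matrix-free with at most $2N$ products. Design (b) uses the vectors $L_k^\top y_k$ and at most one product per step with a matrix $\sum_{j\in T}L_j^\top L_j$, where $T$ is an interval of accessible samples.*

*Proof.* See Appendix C.

**Remark 2.** For $N\le\gamma$ and any fixed $Q\ge2N$, Theorems 1 and 3 show that the best dimension-free guarantee of a deterministic matrix-free observer is $\Theta(\gamma^2/N)$. Design (b) has this order whenever $N\le\gamma/\log^2(2\gamma)$. Both designs are linear and depend only on $N$. The operation counts concern products with gains, and exclude vector operations and the accumulation of stack matrices.

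## IV. Case Study: A Network with Relative Measurements

Selection rules such as Algorithm 1 of [1] test matrix inequalities, so they see more of the gains than Theorem 1 allows. We therefore consider observers that know the whole gain sequence but propagate estimates only along stored gains.

Let $\mathcal K_0=\{0\}$. Let $\mathcal K_k$ be the smallest subspace that contains $\mathcal K_{k-1}$ and $L_k^\top y_k$, and is invariant under all diagonal matrices and all accessible $L_j^\top L_j$. Call an observer *local* if $\hat d_k\in\mathcal K_k$ for all $k$. This is a version of the zero-respecting condition of [16]. It covers (3), (4), their momentum variants, and both designs above.

Take the $f_i$ in (6) to be the coordinate vectors of a cluster of $2s$ nodes. Then $R_c$ reports the deviations of nodes $c,\dots,2s$ from their mean, and $U_c$ measures nodes $1,\dots,c$. Networks made of such clusters give the following bounds.

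**Theorem 4.** *Let $1\le N\le\gamma/12$.*

*(i) There is a gain sequence with $\gamma(L)\le\gamma$, in dimension at most $\gamma^2N^{\gamma^2/N^2}$, on which $E_2\ge\gamma^2/(160N)$ for every local observer of depth $N$ whose stack does not depend on the measurements.*

*(ii) There is a gain sequence with $\gamma(L)\le\gamma$, in dimension at most $\gamma^{4/3}$, on which $E_2\gtrsim\gamma^{4/3}N^{-1/3}$ for every local observer of depth $N$. One noise-free disturbance gives this bound for every choice of stack.*

*Proof.* See Appendix D.

**Remark 3.** Part (ii) allows random, data-dependent and noncausal selection. Thus a local observer needs depth $\Omega(\gamma)$ to guarantee $E_2=O(\gamma)$, even in polynomial dimension. We do not know whether the exponents in (ii) are sharp.

## V. Conclusion

For deterministic matrix-free observers, a stack of depth $N\le\gamma$ improves the best dimension-free error guarantee by a factor of order $N$, and no more. The gradient update of [1], under its step-size condition, realizes none of this improvement in the worst case. A windowed primal–dual update realizes all of it. These are worst-case statements over gain sequences, and we do not claim that the hard sequences arise in the epidemic model of [1]. The optimal trade-off for randomized selection in polynomial dimension remains open.

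## Appendix: Proofs

### A. Proof of Theorem 1

**Lemma 1.** *Divide time into cycles of $\tau$ steps. Suppose that in each cycle either $L_k=I$ throughout, or the last gain is $U_c$ and an earlier gain is $R_c$. The index $1\le c\le s$ and the orthonormal family may depend on the cycle. Then $\gamma(L)\le4\tau\sqrt s$.*

*Proof.* Let $u$ be the unit vector along $\sum_{i\ge c}f_i$. Every $x$ has an orthogonal decomposition $x=U_{c-1}x+R_cx+au$. Taking the inner product with $f_c$ gives
$$a^2\le4s\big(\langle x,f_c\rangle^2+\|R_cx\|^2\big).$$
Since $\|U_cx\|^2=\|U_{c-1}x\|^2+\langle x,f_c\rangle^2$, it follows that
$$\|x\|^2\le5s\big(\|U_cx\|^2+\|R_cx\|^2\big).$$

Now take a sequence as in (2). Let $\mathcal E$ be the sum of $\|L_ix_i\|^2+\|\Delta x_i\|^2$ over a complete cycle ending at $k$. If $R_c$ occurs at step $j$, then
$$\|R_cx_k\|\le\|R_cx_j\|+\sum_{j<i\le k}\|\Delta x_i\|.$$
The right side has at most $\tau$ terms, so Cauchy–Schwarz gives $\|x_k\|^2\le5s\tau\mathcal E$. This also holds for an identity cycle.

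At every step $i$ of the next cycle, $\|x_i\|^2\le10s\tau\mathcal E+2\tau\mathcal E'$, where $\mathcal E'$ is that cycle's sum, truncated at the horizon. For the first cycle, use $x_0=0$ and $\mathcal E=0$. Summing gives $\gamma(L)^2\le12s\tau^2$. ∎

*Deep stacks.* If $N>\gamma/8$, take $L_k=I/\gamma$. Long constant sequences show that $\gamma(L)=\gamma$, so $E_2\ge\gamma$. For a unit vector $f$, the disturbances $d_k=\pm\min(k,\gamma)f$ with $v_k=-L_kd_k$ both give $y=0$ and $w_k\le\sqrt2$. Hence $E_\infty\ge\gamma/\sqrt2$, which proves the theorem in this case.

*Construction.* Let $N\le\gamma/8$, and set
$$\tau=N+1,\qquad s=\Big\lfloor\frac{\gamma^2}{16\tau^2}\Big\rfloor\ge1,\qquad K=s\tau. \tag{8}$$
Then $\gamma^2/(64N)\le K\le\gamma^2/N$. We construct an episode of $s$ cycles with
$$v_k=0,\qquad d_k=\frac{k}{\sqrt{2s}}\sum_{i=1}^{2s}f_i .$$

The $f_i$ are chosen while the observer runs. Call a unit vector *fresh* if it is orthogonal to all vectors submitted for products, all estimates, and all $f_i$ chosen so far in the episode. There are fewer than $QK+K+2s\le p$ such vectors, so a fresh vector always exists when needed. Cycle $c$ proceeds as follows.

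1. During its first $N$ steps, report $y_k=0$ and answer zero to every product with these $N$ samples.
2. After these steps, at least one of the $N$ samples is absent from the stack. Assign it the gain $R_c$, and assign zero to the others.
3. Choose a fresh $f_c$. Give the last step the gain $U_c$, and report $y_k=k(2s)^{-1/2}\sum_{i\le c}f_i$.

Answer any product $U_{c'}q$ by $q-\sum_i\langle q,f_i\rangle f_i$, summing over those $i>c'$ for which $f_i$ is already chosen. After step $K$, choose fresh $f_{s+1},\dots,f_{2s}$ in succession.

*Consistency.* Each submitted vector is orthogonal to every $f_i$ chosen later. So the answers for $U_{c'}$ agree with the completed matrices. The sample carrying $R_c$ is discarded before any of $f_c,\dots,f_{2s}$ is chosen, so every product requested from it is indeed zero. Also $R_cd_k=0$. Since the observer is deterministic, the simulated run is its actual run on the completed instance.

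*Error.* Every estimate in the episode is orthogonal to $f_{s+1},\dots,f_{2s}$. Hence $\|\hat d_k-d_k\|\ge k/\sqrt2$ for $k\le K$, while $w_k=1$. This gives $E_2\ge K/\sqrt6$.

Next, use $K$ steps with $L_k=I$ to return $d$ to zero at unit speed, and repeat the construction indefinitely. Products with already completed samples are answered truthfully. This gives $E_\infty\ge K/\sqrt2$. Lemma 1 gives $\gamma(L)\le\gamma$, and $K/\sqrt6\ge\gamma^2/(160N)$. ∎

### B. Proof of Theorem 2

Let the constant gain $L$ be symmetric, with eigenvalue $1$ along $(1,1)^\top$ and eigenvalue $1/\gamma$ along $f=(1,-1)^\top/\sqrt2$. Then $\gamma(L)=\gamma$.

Both diagonal entries of $L^\top L$ are at least $1/2$, and $\Phi_{kj}\succeq I$ is diagonal. By (5),
$$\kappa h\sum_j\|\Phi_{kj}\|\le\kappa h\sum_j\operatorname{tr}\Phi_{kj}^2\le2\operatorname{tr}(\kappa hS_k)\le4,\qquad \|e^{h\Lambda}-\kappa hS_k\|\le1.$$

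Let $K=\lfloor\gamma^2/16\rfloor\ge\gamma^2/32$. Take $v=0$, and let $d$ move back and forth between $0$ and $Kf$ at unit speed. Then $\|L^\top y_j\|\le K/\gamma^2\le1/16$, so
$$\|\hat d_{k+1}\|\le\|\hat d_k\|+1/4.$$
The errors at a trough and at the following peak therefore sum to at least $3K/4$. Thus $E_\infty\ge3K/8$. On the first ascent the error is at least $3k/4$, so $E_2\ge\sqrt3K/4$. Both bounds exceed $\gamma^2/90$. ∎

### C. Proof of Theorem 3

The first lemma shows that a window update dissipates error. The second converts dissipation into an error bound.

**Lemma 2.** *For any $z^*=\sum_\ell z_\ell^*$ with $z_\ell^*\in Z_\ell$, Algorithm 1 satisfies*
$$|\hat x^+-z_0^*|^2+D\le|\hat x-z_0^*|^2+F,$$
*where*
$$D=\tfrac19\big(M^2|A\bar u-\mathsf y|^2+|P_0\bar u-\hat x|^2+|z_0^M-\hat x|^2\big),$$
$$F=M^2|Az^*-\mathsf y|^2+H\sum_{\ell\ge1}m_\ell^2|z_\ell^*|^2.$$

*Proof.* Fix $n\le M$ and any vector $\lambda$ in the space containing $\mathsf y$. For each $\ell$, divide $\{1,\dots,n\}$ into epochs of $m=m_\ell$ iterations, the last possibly incomplete.

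Consider an epoch of $\vartheta m$ iterations, with $0<\vartheta\le1$, during which $z_\ell=z$ and $\mu_\ell=\mu$. Let $\nu$ be the mean of $\lambda^t$ over the epoch. Put $\eta=\eta_\ell$, $g=P_\ell A^*\nu$, $g'=P_\ell A^*\mu$ and $z'=z-\vartheta\eta g$. Summing over the epoch gives
$$2\sum_t\langle\lambda^t,A(P_\ell u^t-z_\ell^*)\rangle=\frac m\eta\big(|z-z_\ell^*|^2-|z'-z_\ell^*|^2\big)+\vartheta m\eta\big(\vartheta|g|^2-2\langle g,g'\rangle\big).$$
The last bracket is at most $|g-g'|^2\le|\nu-\mu|^2$. By Jensen's inequality,
$$2\eta\sum_t\langle\lambda-\lambda^t,\lambda^t-\mu\rangle\le\vartheta m\eta\big(|\lambda-\mu|^2-|\lambda-\nu|^2-|\nu-\mu|^2\big).$$

Add these relations, so that the terms $|\nu-\mu|^2$ cancel. After a complete epoch, $z'$ and $\nu$ are the new $z_\ell$ and $\mu_\ell$, so the remaining terms telescope. In the last epoch, bound $\vartheta(|\lambda-\mu|^2-|\lambda-\nu|^2)$ by $|\lambda-\mu|^2$.

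Now sum over $\ell$, using step 2 and $\sum_\ell m_\ell\eta_\ell=2$. With $r=Az^*-\mathsf y$, we obtain
$$\begin{aligned}
&2\sum_{t\le n}\Big[\langle\lambda,Au^t-\mathsf y\rangle+\frac{|\lambda^t|^2-\langle\lambda^t,\lambda+Mr\rangle}{M}\Big]\\
&\qquad\le|\hat x-z_0^*|^2-|z_0^n-z_0^*|^2+H\sum_{\ell\ge1}m_\ell^2|z_\ell^*|^2+2|\lambda|^2.
\end{aligned}$$
Each numerator on the left is at least $-|\lambda+Mr|^2/4\ge-(|\lambda|^2+M^2|r|^2)/2$. Therefore
$$|z_0^n-z_0^*|^2+2\Big\langle\lambda,\sum_{t\le n}(Au^t-\mathsf y)\Big\rangle-3|\lambda|^2\le G:=|\hat x-z_0^*|^2+F. \tag{9}$$

Taking $n=M$ and $\lambda=M(A\bar u-\mathsf y)/3$ gives
$$|z_0^M-z_0^*|^2+\tfrac13M^2|A\bar u-\mathsf y|^2\le G.$$
Taking $\lambda=0$ gives $|z_0^n-z_0^*|^2\le G$ for all $0\le n\le M$. Moreover, $P_0u^1=z_0^0$ and $P_0u^t=2z_0^{t-1}-z_0^{t-2}$ for $t\ge2$. Hence
$$P_0\bar u=\frac1M\Big(\sum_{t=1}^{M-1}z_0^t+z_0^{M-1}\Big).$$
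This is a convex combination, so $|P_0\bar u-z_0^*|^2\le G$.

Finally, use the identity
$$\Big|\tfrac13\sum_ia_i\Big|^2=\tfrac13\sum_i|a_i|^2-\tfrac19\sum_{i<j}|a_i-a_j|^2$$
with $a_1=\hat x-z_0^*$, $a_2=z_0^M-z_0^*$ and $a_3=P_0\bar u-z_0^*$. ∎

**Lemma 3.** *Let $\gamma(L)\le\gamma$ and $J=\gamma/\tau\ge1$. Consider vectors $e_b,e_b'$, nonnegative numbers $D_b,\Omega_b$, and a sequence $x$, with $e_0'=0$, $D_0=0$ and $x_0=0$. Suppose that for every $b\ge1$,*
$$\|e_b-e_{b-1}'\|^2\lesssim\Omega_b, \tag{10}$$
$$\|e_b'\|^2+D_b-\|e_b\|^2\lesssim\beta^2\Omega_b, \tag{11}$$
$$\sum_{k\in T_b}\Big(\tau\|L_kx_k\|^2+\tau\|\Delta x_k\|^2+\frac{\|x_k-e_b\|^2}{\tau}\Big)\lesssim D_b+D_{b-1}+\Omega_b. \tag{12}$$
*Then there is an absolute constant $0<\varepsilon\le1/2$ such that, with $\theta=1-\varepsilon/J^2$, every $n$ satisfies*
$$\|e_n'\|^2\lesssim(J^2+\beta^2)\sum_{b\le n}\theta^{n-b}\Omega_b.$$

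*Proof.* Let $\sigma=\theta^{1/(2\tau)}$. Then $1-\sigma\le\varepsilon/(J^2\tau)\le1/(2\gamma)$. Apply (2) with horizon $K=n\tau$ to $X_k=\sigma^{K-k}x_k$. We have
$$\Delta X_k=\sigma^{K-k+1}\Delta x_k+(1-\sigma)X_k.$$
Absorbing the last term into the left side of (2) gives
$$\sum_{k\le K}\sigma^{2(K-k)}\|x_k\|^2\le4\gamma^2\sum_{k\le K}\sigma^{2(K-k)}\big(\|L_kx_k\|^2+\|\Delta x_k\|^2\big).$$
On $T_b$, the weight lies between $\theta^{n-b}/2$ and $\theta^{n-b}$. Average $\|e_b\|^2\le2\|x_k\|^2+2\|x_k-e_b\|^2$ over $T_b$ and use (12). This yields
$$\sum_{b\le n}\theta^{n-b}\|e_b\|^2\le C_1J^2\sum_{b\le n}\theta^{n-b}(D_b+\Omega_b), \tag{13}$$
where $C_1\ge1$ does not depend on $\varepsilon$.

Next, $\|e_b\|^2\le\|e_{b-1}'\|^2+2\|e_b\|\,\|e_b-e_{b-1}'\|$. Young's inequality therefore gives
$$\|e_b\|^2\le\theta\|e_{b-1}'\|^2+\frac{2\varepsilon}{J^2}\|e_b\|^2+\frac{J^2}{\varepsilon}\|e_b-e_{b-1}'\|^2.$$
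By (10) and (11),
$$\|e_b'\|^2-\theta\|e_{b-1}'\|^2+D_b\le\frac{2\varepsilon}{J^2}\|e_b\|^2+C\Big(\frac{J^2}{\varepsilon}+\beta^2\Big)\Omega_b.$$
Multiply by $\theta^{n-b}$, sum, and apply (13). With $\varepsilon=1/(2C_1)$, the terms $D_b$ cancel. ∎

We now verify the hypotheses of Lemma 3. We repeatedly use the elementary bound
$$\|x_k-\operatorname{mean}x\|^2\le r\sum_j\|\Delta x_j\|^2 \tag{14}$$
on an interval of length $r$, where the sum is over differences inside the interval.

*Step 1: one window.* Put $\Omega=\tau\sum_{k\in W}w_k^2$. Since $M\le\tau$, we have $M^2|Ad-\mathsf y|^2\le\Omega$.

For design (a), take $z^*=d$. Then (14) gives $|z_1^*|^2\le2\Omega$, so $F\lesssim\Omega$.

For design (b), let $z^*$ be the projection of $d$ onto $V_H$. Applying (14) on each subinterval gives $\operatorname{dist}(d,V_\ell)^2\le2\cdot4^{-\ell}\Omega$. Therefore
$$M^2|z^*-d|^2\le2H^2\Omega,\qquad m_\ell^2|z_\ell^*|^2\le8H^2\Omega\quad(\ell\ge1),$$
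and so $F\lesssim H^4\Omega$.

In both designs, $F\lesssim\beta^2\Omega$ and $z_0^*$ is the mean of $d$ on the window.

*Step 2: joining the windows.* Let $\bar d_b$ be the mean of $d$ on $W_b$. Let $\bar u^b$ and $D_b$ be the quantities of Lemma 2 for that window. Define
$$e_b=\hat x_b-\bar d_b,\qquad e_b'=\hat x_{b+1}-\bar d_b,\qquad \Omega_b=\tau\sum_{k\in W_{b-1}\cup W_b}w_k^2,$$
with $e_0=e_0'=\bar d_0=0$, $D_0=0$, and $w_k=0$ for $k\le0$. Since $e_b-e_{b-1}'=\bar d_{b-1}-\bar d_b$, Cauchy–Schwarz gives (10). Lemma 2 and Step 1 give (11).

Set $\xi^b=\bar u^b-d$ on $W_b$, and $\xi^0=0$. We have $A\xi^b=(A\bar u^b-\mathsf y)-(Ad-\mathsf y)$, and the mean of $\xi^b$ is $e_b+P_0\bar u^b-\hat x_b$. Using $M\ge\tau/4$ and (14), we get
$$\tau\sum_{W_b}\big(\|L_k\xi_k^b\|^2+\|\Delta\xi_k^b\|^2\big)+\max_{W_b}\|\xi_k^b-e_b\|^2\lesssim D_b+\tau\sum_{W_b}w_k^2, \tag{15}$$
where the differences are inside $W_b$. Also $\|e_b'-e_b\|^2\lesssim D_b$ by the formula for $\hat x^+$. Together with (10) and (15), this gives
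$$\max_{k\in T_b}\|\xi_k^b-\xi_k^{b-1}\|^2\lesssim D_b+D_{b-1}+\Omega_b. \tag{16}$$

Put $x_0=0$. For $k=(b-1)\tau+i$ with $1\le i\le\tau$, define
$$x_k=\frac i\tau\xi_k^b+\Big(1-\frac i\tau\Big)\xi_k^{b-1}.$$
Then
$$\Delta x_k=\frac{i-1}{\tau}\Delta\xi_k^b+\Big(1-\frac{i-1}{\tau}\Big)\Delta\xi_k^{b-1}+\frac{\xi_k^b-\xi_k^{b-1}}{\tau},$$
where the first term is absent for $i=1$. Now (15) and (16) imply (12).

*Step 3: the output error.* For $k\in T_{n+3}$ with $n\ge1$, we have $\hat d_k-d_k=e_n'+\bar d_n-d_k$ and
$$\|\bar d_n-d_k\|^2\le4\tau\sum_{k-4\tau<j\le k}w_j^2.$$
The same right side bounds $\|d_k\|^2$ for $k\le3\tau$. Since $\theta\ge1/2$, Lemma 3 gives
$$\|\hat d_k-d_k\|^2\lesssim(J^2+\beta^2)\,\tau\sum_{j\le k}\theta^{(k-j)/\tau}w_j^2.$$
In both designs $N/12\le\tau\le N/3$, and $\theta^{1/\tau}\le e^{-\varepsilon\tau/\gamma^2}$. This proves (7). The exponential kernel in (7) has sum $O(\gamma^2/N)$, which gives the bounds on $E_2$ and $E_\infty$.

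*Step 4: small depths.* For observer (3), take $\tau=1$ and
$$x_k=e_k=\hat d_{k-1}-d_k,\quad e_k'=\hat d_k-d_k,\quad D_k=\|L_ke_k\|^2,\quad \Omega_k=w_{k-1}^2+w_k^2.$$
Then $e_k-e_{k-1}'=-\Delta d_k$ and $e_k'-e_k=-L_k^\top(L_ke_k-v_k)$. These identities give (10) and (12). Expanding the square gives the classical inequality [17]
$$\|e_k'\|^2+\|L_ke_k\|^2\le\|e_k\|^2+\|v_k\|^2,$$
which is (11). Lemma 3 now proves (7) in the cases $N<24$ where (3) is used.

*Step 5: operation counts.* Design (a) performs one iteration per step. Applying $A$ and $A^*$ takes $4\tau\le2N$ products.

For design (b), let $\Pi_\ell$ be the projection onto $V_\ell$. For $\xi\in V_\ell$, computing $\Pi_\ell A^*A\xi$ takes $2^\ell$ products with accumulated matrices, one per subinterval. At the start of each epoch of level $j$, compute and store $\Pi_jA^*AP_ju^t$.

By steps 2 and 3 of Algorithm 1, each $\mu_\ell$ equals $A\xi-a\mathsf y$. Here $a$ is a scalar and $\xi$ is a linear combination of the iterates $u^t$ so far, with coefficients independent of the data. At the end of an epoch we need only
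$$P_\ell A^*\mu_\ell=P_\ell A^*A\Pi_\ell\xi+\sum_{j>\ell}P_\ell A^*AP_j\xi-aP_\ell A^*\mathsf y.$$
The first term takes $2^\ell$ products. The second is obtained from stored vectors, because $P_\ell=P_\ell\Pi_j$. The third is obtained from the vectors $L_k^\top y_k$.

An epoch of level $\ell$ thus costs $2^{\ell+1}$ products. The total per window is
$$\sum_{\ell=0}^H2^{\ell+1}\frac{M}{m_\ell}=2M+H\cdot\frac{2M}{H}=\tau,$$
which is one product for each step of a cell. ∎

### D. Proof of Theorem 4

Take a direct sum of clusters $\mathbb R^{2s}$, with the $f_i$ equal to the coordinate vectors. In cycle $c\le s$, each cluster has gain $U_c$ at the last step, gain $R_c$ at one earlier step, and gain zero otherwise. After $K=s\tau$ steps, all gains equal $I$. Inequality (2) is preserved by direct sums, so Lemma 1 gives $\gamma(L)\le4\tau\sqrt s$.

Let $v=0$, and let $d_k$ have equal coordinates within each cluster. Call a cluster *missed* if, for every $c\le s$, the sample carrying its $R_c$ is inaccessible at the last step of cycle $c$.

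Fix a missed cluster and $k\le K$, and put $c=\lfloor k/\tau\rfloor$. We claim that all vectors in $\mathcal K_k$ vanish on the cluster's coordinates $i>c$. The subspace of vectors with this property contains $\mathcal K_{k-1}$ by induction. It contains $L_k^\top y_k$, because relative measurements of $d_k$ vanish. It is invariant under diagonal matrices, including the gains $U_{c'}$. The only relative measurement of this cluster that can be accessible is $R_{c+1}$, which annihilates the cluster's component of every such vector. This proves the claim.

In particular, a local observer outputs zero on the last $s$ coordinates of each missed cluster up to step $K$.

*(i)* Use the parameters (8). Take one cluster for each $\pi\in\{1,\dots,N\}^s$, and place its $R_c$ at position $\pi_c$ of cycle $c$. The dimension is $2sN^s$.

Since the stack does not depend on the measurements, it is fixed before we choose $d$. In each cycle, one of the first $N$ samples is inaccessible at the last step. Hence some cluster is missed. Set $d_k=k\mathbf 1/\sqrt{2s}$ on that cluster and zero elsewhere. The error is at least $k/\sqrt2$ for $k\le K$, so $E_2\ge K/\sqrt6\ge\gamma^2/(160N)$.

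*(ii)* Let $s=\lfloor(\gamma/(12N))^{2/3}\rfloor\ge1$. Take $2Ns$ clusters and $\tau=2Ns+1$. Place the relative measurement of cluster $i$ at position $i$ of each cycle. Then
$$\gamma(L)\le12Ns^{3/2}\le\gamma,\qquad p=4Ns^2\le\gamma^{4/3}.$$

Set $d_k=k\mathbf 1/\sqrt p$. Each sample carries the relative measurement of at most one cluster. So, however the stack is chosen, at most $(N-1)s$ clusters are not missed. At least half of the clusters are missed, and the error is at least $k/2$ for $k\le K$. Therefore
$$E_2\ge K/\sqrt{12}\gtrsim Ns^2\gtrsim\gamma^{4/3}N^{-1/3}.\qquad∎$$

## References

[1] Z. Zhang, F. Liu, T. Liu, J. Qiu and M. Buss, "A persistent-excitation-free method for system disturbance estimation using concurrent learning," arXiv preprint, April 2023.

[2] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," *Proc. IEEE CDC*, 2010.

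[3] R. Kamalapurkar, B. Reish, G. Chowdhary and W. E. Dixon, "Concurrent learning for parameter estimation using dynamic state-derivative estimators," arXiv:1507.08903.

[4] J. H. Le and A. R. Teel, "Concurrent learning in high-order tuners for parameter identification," arXiv:2204.01346.

[5] D. E. Ochoa, M. U. Javed, X. Chen and J. I. Poveda, "Decentralized concurrent learning with coordinated momentum and restart," arXiv:2406.14802.

[6] I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" arXiv:2205.09588.

[7] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699.

[8] T. Gafni, G. Iyengar and A. Zeevi, "Data reuse in non-stationary learning," arXiv:2610.10340.

[9] L. Madden, S. Becker and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

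[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Proc. NeurIPS*, 2016.

[12] A. Alessandri, M. Baglietto and G. Battistelli, "Receding-horizon estimation for discrete-time linear systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[13] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

[14] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387.

[15] H. Yserentant, "On the multi-level splitting of finite element spaces," *Numer. Math.*, vol. 49, 1986.

[16] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

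[17] B. Hassibi, A. H. Sayed and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.
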